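# Smoothness Matrices Act Together: The Exact Round Complexity of Distributed Optimization under Matrix Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Safaryan, Hanzely and Richtárik showed that the smoothness matrices $L_1,\dots,L_n$ of the local losses can lower the price of gradient compression. Their best bound still contains the term $\sqrt{L/\mu}$, which sees only a smoothness constant. We determine what can replace this term, for every family of matrices.

Let $\kappa_*$ be the condition number of the regularized Gram matrix of the family after optimal block-diagonal preconditioning. We prove that in high dimension the best contraction factor per communication round is exactly $(\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)$. The lower bound holds for all randomized algorithms, with unlimited messages and exponentially many local oracle calls. We then give a new compressed method and a matching lower bound. Together they determine, up to absolute constants, the round complexity under independent unbiased compressors with prescribed variances.

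The answer cannot be found by splitting the nodes into two parties. We construct matrices for which any two coalitions need only $O(\sqrt n\log\frac1\varepsilon)$ rounds, while the $n$ nodes need $\Omega(n\log\frac1\varepsilon)$. This quadratic gap is the largest possible.

## 1 Introduction

When training data is spread over $n$ nodes that talk to a server, a regularized model is fitted by solving

$$\min_x\ \frac1n\sum_{i=1}^n f_i(x)+\frac\mu2\|x\|^2, \tag{1}$$

where $f_i$ is the convex loss of node $i$ and $\mu>0$. We study the number of communication rounds this takes. Three lines of work bear on the question.

### 1.1 Compressed communication

Safaryan et al. [1] sparsify gradients after transforming them by the local smoothness matrices, and obtain the methods DCGD+, DIANA+ and ADIANA+. Wang et al. [2] extend the first two to all unbiased compressors. Yue et al. [3] use the Hessian spectrum to shorten messages for linear regression, while keeping $\widetilde O(\sqrt{L/\mu})$ rounds. Condat et al. [4] combine local training with compression in both directions under scalar smoothness.

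### 1.2 Local computation

A node can also solve a local subproblem between rounds. CoCoA+ [5] builds such subproblems from the diagonal blocks of the data Gram matrix, and FedSplit [6] uses Peaceman–Rachford splitting. Giselsson and Boyd [7] give the tight linear rate of that splitting and propose choosing its metric to minimize a condition number. Their tightness result concerns the splitting method itself. It leaves open whether another algorithm can be faster.

### 1.3 Lower bounds

Arjevani and Shamir [8] prove that $\Omega(\sqrt{L/\mu}\log\frac1\varepsilon)$ rounds are needed under a structural assumption on the algorithm. For linear-span methods with independent compressors of variance $\omega$, He et al. [9] prove the bound $\omega+(1+\omega/\sqrt n)\sqrt{L/\mu}$, which is tight up to logarithms. Both works give all nodes the same scalar smoothness bound. The lower bound in [1] concerns the sketching of one vector. We know of no lower bound on rounds for an arbitrary prescribed family of smoothness matrices.

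## 2 Reading the Smoothness Matrices Jointly

### 2.1 One constant is left

We let the model be a matrix $x\in\mathbb R^{d\times m}$, as in a linear model with $m$ outputs. Inner products are Frobenius, $\|x\|_M^2=\operatorname{tr}(x^\top Mx)$, and $\|\cdot\|_{\rm op}$ is the operator norm.

**Assumption 1.** Each $f_i$ is differentiable, convex and bounded below. For a known nonzero $d\times d$ matrix $L_i\succeq0$ and all $x,x'$,
$$f_i(x')\le f_i(x)+\langle\nabla f_i(x),x'-x\rangle+\tfrac12\|x'-x\|_{L_i}^2 .$$

For $m=1$ this is the assumption on the local losses in [1]. For general $m$ it is that assumption with the matrices $L_i\otimes I_m$. Moving the regularizer into the losses, as in the experiments of [1], replaces $L_i$ by $L_i+\mu I$.

The matrices certify the smoothness constant $L=\mu+\lambda_{\max}(\frac1n\sum_iL_i)$ for (1). Without compression, the bound for ADIANA+ reduces to $\sqrt{L/\mu}$. This can be far too large: if the ranges of the $L_i$ are orthogonal, then (1) splits into $n$ local problems and one round suffices.

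### 2.2 "A threefold cord is not quickly broken" (Eccl 4:12)

The missing information is the position of all $n$ matrices relative to each other. Write $L_i=n\mu A_i^\top A_i$, where $A_i\in\mathbb R^{r_i\times d}$ has full row rank. Stack these factors into $A\in\mathbb R^{N\times d}$, where $N=\sum_ir_i$, and set
$$Q=I+AA^\top .$$
A subscript $i$ selects the rows of node $i$, and $Q_{ii}$ is its diagonal block.

**Definition 1 (Joint condition number).** For a partition $\mathcal P$ of the nodes into groups, let
$$\kappa_{\mathcal P}=\min\{\kappa:\ D\preceq Q\preceq\kappa D\text{ for some block-diagonal }D\text{ with one block per group}\}.$$
Let $\kappa_*$ be the value for the partition into single nodes, and put
$$\rho_*=\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}.$$

The minimum exists by compactness and can be computed by semidefinite programming. The choice $D=I$ gives $\kappa_*\le L/\mu$.

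**Definition 2 (Coupling matrices).** Let $H_i$ be the diagonal matrix whose entries $H_{i;1}\ge\dots\ge H_{i;r_i}$ are the square roots of the eigenvalues of $(Q^{-1})_{ii}Q_{ii}$. Put $\chi_i=H_{i;1}$.

Since $Q_{ii}^{-1}\preceq(Q^{-1})_{ii}\preceq I$, we have
$$1\le H_{i;j}\le\sqrt{1+\lambda_j(L_i)/(n\mu)}. \tag{2}$$
If $\{i\}$ is a group of $\mathcal P$, then $D\preceq Q\preceq\kappa D$ gives $(Q^{-1})_{ii}\preceq D_{ii}^{-1}\preceq\kappa Q_{ii}^{-1}$. Hence
$$\chi_i^2\le\kappa_{\mathcal P}\le\kappa_*. \tag{3}$$

## 3 Motivation and Contributions

We ask how far the iteration complexities of [1] can be improved when the matrices are fixed and everything else may be redesigned. Table 1 summarizes the answer.

**Table 1.** Rounds, with constants and logarithms hidden. Here $L_{\max}=\mu+\max_i\lambda_{\max}(L_i)$, and $\omega_{\max},\widetilde{\mathcal L}_{\max}$ are the sparsification parameters of [1], recalled in Section 5.2.

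| Result | Upper bound | Matching lower bound |
|---|---|---|
| ADIANA, as analyzed in [9] | $\sqrt{L_{\max}/\mu}+\omega\sqrt{1+L_{\max}/(n\mu)}$ | scalar smoothness, linear-span methods |
| ADIANA+ [1], $\omega_{\max}\ge1$ | no better than $\sqrt{L/\mu}+\omega_{\max}+\sqrt{\omega_{\max}\widetilde{\mathcal L}_{\max}/(n\mu)}$ | none |
| **No compression** | $\sqrt{\kappa_*}$, with factor $\rho_*$ per round | every family, all algorithms, exact factor |
| **Variances $\omega_i$** | $\sqrt{\kappa_*}+\max_i\omega_i\chi_i$ | every family, all algorithms |
| **$\tau$ coordinates per message** | $\sqrt{\kappa_*}+\max_i\operatorname{tr}(H_i)/\tau$ | first term only |

### 3.1 The exact rate

Our main result is that no algorithm has a contraction factor below $\rho_*$ (Theorem 1). The metric selection rule of [7], applied to $Q$ with one block per node, is therefore optimal among all algorithms.

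### 3.2 Optimal use of compression

The optimal metric for rounds need not be a good metric for compression. We give a method that uses one metric for each purpose, so that the two costs add (Theorem 3). Its complexity is optimal for compressors with given variances (Theorem 4). Up to a constant, its bound is never worse than that of ADIANA+, and it can be better by an unbounded factor (Section 5).

### 3.3 Two-party arguments cannot give the answer

The hard instances of [8] alternate between two parties. We show that for general matrices the true complexity can be the square of the complexity across the hardest split into two parties (Theorem 5).

## 4 Lower Bounds and Optimal Methods under Matrix Smoothness

An *oracle call* at node $i$ specifies a point $v$ and a self-adjoint linear map $\Gamma$ with $I+L_i^{1/2}\Gamma L_i^{1/2}\succ0$. It returns $(x,f_i(x),\nabla f_i(x))$ for the unique solution of
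$$x+\Gamma\nabla f_i(x)=v .$$
The choice $\Gamma=0$ is a gradient call, and $\Gamma\succ0$ is an exact proximal step with a matrix stepsize.

An *algorithm* knows $\mu$ and all $L_i$, and may use shared randomness. In each round the server sends messages to the nodes. Each node then makes at most $K\ge1$ adaptive calls to its own oracle and replies. After $T$ rounds the server outputs $x^T$. All these rules are arbitrary measurable maps.

We measure the error relative to
$$\Delta=\|x^*\|^2+\frac1{n\mu}\sum_{i=1}^n\|\nabla f_i(x^*)\|^2_{L_i^\dagger},$$
where $x^*$ solves (1). Since $\Delta\ge\|x^*\|^2$, our lower bounds also hold relative to $\|x^*\|^2$.

### 4.1 The exact rate

**Theorem 1 (see A.2 and A.3).** Fix $\mu,L_1,\dots,L_n$ and $T\ge1$. There is a constant $C$, depending only on these, such that the following holds whenever $m\ge C(1+\log K)$. For every algorithm there are losses satisfying Assumption 1, with $\Delta>0$, for which
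$$\mathbb E\|x^T-x^*\|^2\ge\frac14\Big(1-\frac1{\kappa_*}\Big)\rho_*^{2T}\Delta .$$

**Proof technique.** Optimality of $D$ in Definition 1 yields top and bottom generalized eigenvectors whose Gram matrices agree on every node. Such certificates are classical in matrix scaling [10, 11]. We turn one into a chain of hidden layers. In each round, a node can uncover one projection of the next layer. To go further it needs a second projection, which the certificate makes orthogonal to the first. The layers are hidden using random frames and flat regions as in [12], and smoothed as in [13].

For the upper bounds, put $s=\sqrt{\kappa_*}$. Rescale an optimal $D=\operatorname{Diag}(D_1,\dots,D_n)$ so that
$$S=D^{-1/2}QD^{-1/2}\quad\text{satisfies}\quad s^{-1}I\preceq S\preceq sI .$$
Appendix A.1 writes $f_i(x)=n\mu\,\phi_i(A_ix)$. Given $a$, one oracle call finds the pair $(y,w)$ with
$$y=\nabla\phi_i(y+w),\qquad D_i^{1/2}y+D_i^{-1/2}w=a .$$
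Define $\operatorname{refl}_i(a)=D_i^{1/2}y-D_i^{-1/2}w$.

> **Algorithm 1: Preconditioned Peaceman–Rachford splitting.** Start from $a^0=0$.
> 1. **On each node:** send $b_i^k=\operatorname{refl}_i(a_i^k)$.
> 2. **On the server:** set $z^{k+1}=(I+S)^{-1}b^k$ and $a^{k+1}=(I-S)z^{k+1}$.
>
> Output $x^T=-A^\top D^{-1/2}z^T$.

The following bound is an application of the analysis in [7].

**Proposition 2 (see A.4).** For every $m$ and $T\ge1$, Algorithm 1 satisfies $\|x^T-x^*\|^2\le\sqrt{\kappa_*}\,\rho_*^{2T}\Delta$.

### 4.2 Compression: splitting with two metrics

Now each reply of node $i$ passes through an unbiased compressor $\mathcal C_i$, drawn independently across nodes and rounds. Following [1, 2], we measure its variance in a weighted norm. Let $\mathcal H$ satisfy
$$\mathbb E\|\mathcal C_i(v)-v\|_{H_i}^2\le\mathcal H\|v\|^2\quad\text{for all }i\text{ and }v\in\mathbb R^{r_i\times m}.$$

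The second metric is $E=\operatorname{Diag}(E_1,\dots,E_n)$, where $E_i\succ0$ is the matrix geometric mean solving
$$E_i(S^{-1})_{ii}E_i=S_{ii}. \tag{4}$$
Then $(E_i^{-1}S_{ii})^2=(S^{-1})_{ii}S_{ii}$, which is similar to $(Q^{-1})_{ii}Q_{ii}$. So there is a matrix $W_i$ with $W_i^\top E_iW_i=I$ and $W_i^\top S_{ii}W_i=H_i$. Put
$$M=(I+E)^{-1}(I+S),\qquad B=I+S^{-1}E,\qquad R=8\sqrt{\kappa_*}+50\mathcal H .$$

> **Algorithm 2: Compressed splitting with two metrics.** Start from $a^0=z^0=0$.
> 1. **On each node:** compute $b_i^k=\operatorname{refl}_i(a_i^k)$ and $e_i^k=(I+E_i)^{-1}\big(b_i^k-[(I+S)z^k]_i\big)$. Send $c_i^k=\mathcal C_i(W_i^{-1}e_i^k)$.
> 2. **On the server:** decode $\hat e_i^k=W_ic_i^k$ and set $z^{k+1}=z^k+(RI+BM)^{-1}B\hat e^k$. Send $z_i^{k+1}$ and $[Sz^{k+1}]_i$ to node $i$.
> 3. **On each node:** set $v_i^k=(I+E_i)^{-1}\big(b_i^k-[(I+S)z^{k+1}]_i\big)$ and $a_i^{k+1}=[(I-S)z^{k+1}]_i+(I-E_i)v_i^k$.
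>
> Output $x^T=-A^\top D^{-1/2}z^T$.

Step 3 opens the next round, so each iteration uses one round and one oracle call per node.

**Theorem 3 (see A.5).** For every $m$, Algorithm 2 satisfies
$$\mathbb E\|x^T-x^*\|^2\le2\Big(1-\frac1{2R}\Big)^T\Delta .$$

**Proof technique.** The mean step obeys an exact energy identity, in the spirit of passivity arguments for circuits [14]. The matrix $D$ makes the dissipated energy at least a $1/R$ fraction of the total. Equation (4) makes the energy added by compression at most half of the dissipated energy.

A compressor has *variance at most $\omega_i$* if $\mathbb E\|\mathcal C_i(v)-v\|^2\le\omega_i\|v\|^2$. For such compressors we may take $\mathcal H=\max_i\omega_i\chi_i$. Then $R\le58\,\mathcal T$, where
$$\mathcal T=\max\Big\{\sqrt{\kappa_*},\ \max_i(1+\omega_i)\chi_i\Big\}.$$

**Theorem 4 (see A.6).** Fix $\mu$, the matrices $L_i$ and numbers $\omega_i\ge0$ with $\mathcal T>8$. There are independent unbiased compressors with variances at most $\omega_i$ such that the conclusion of Theorem 1 holds for all algorithms using them, with the bound
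$$\mathbb E\|x^T-x^*\|^2\ge c_0\Big(1-\frac8{\mathcal T}\Big)^T\Delta,\qquad c_0=\min\Big\{\frac17,\ \min_i\frac{\lambda_{\max}(L_i)}{\lambda_{\max}(L_i)+n\mu}\Big\}.$$

Suppose $\mathcal T\ge16$ and $\varepsilon\le c_0^2$. By Theorems 3 and 4 and inequality (3), the worst-case number of rounds needed for error $\varepsilon\Delta$ is
$$\Theta\Big(\big(\sqrt{\kappa_*}+\max_i\omega_i\chi_i\big)\log\frac1\varepsilon\Big),$$
with absolute constants.

### 4.3 A quadratic gap over every cut

For $n\ge2$, let $\kappa_{\rm cut}$ be the largest $\kappa_{\mathcal P}$ over partitions into two groups. Suppose each group acts as one party, with free internal computation and communication. Our upper bounds then apply with groups as blocks, so every such pair of parties solves (1) in $O(\sqrt{\kappa_{\rm cut}}\log\frac1\varepsilon)$ rounds.

**Theorem 5 (see A.7).** Every family satisfies
$$\kappa_{\rm cut}\le\kappa_*\le\min\{n,\kappa_{\rm cut}\}\,\kappa_{\rm cut}.$$
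For every even $n\ge4$ there is a family with $\kappa_*=n^2/4$ and $\kappa_{\rm cut}\le2n$.

**Proof technique.** The upper bound averages over sign changes, as in the classical unitarization of bounded group representations. Pisier [15] showed that the square lost in that argument is necessary in general. Our example is explicit and uses anticommuting matrices, so that no choice of signs aligns the top and bottom eigenspaces.

## 5 Improvements Over the Earlier Methods

### 5.1 The joint condition number in three regimes

**Proposition 6 (see A.8).**

1. If $n\ge2$ and all $L_i$ are equal, then $\kappa_*=L/\mu$.
2. If the $L_i$ are diagonal with entries $L_{i;j}$, then $1+\Lambda\le\kappa_*\le4(1+\Lambda)$, where
$$\Lambda=\frac1{n\mu}\max_j\Big(\sum_iL_{i;j}-\max_iL_{i;j}\Big).$$
3. Suppose the ranges of the $L_i$ are linearly independent subspaces, with orthogonal projectors $\Pi_i$. Then $\kappa_*$ is at most the ratio of the largest to the smallest nonzero eigenvalue of $\sum_i\Pi_i$.

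In the first regime the term $\sqrt{L/\mu}$ of [1] cannot be improved. In the second, the node with the largest curvature in each coordinate drops out of the bound.

The third regime includes linear models with linearly independent data points. There $\kappa_*$, and by (3) every $\chi_i$, stays bounded as $\mu\to0$, while the bound for ADIANA+ diverges.

### 5.2 Importance sampling for Algorithm 2

Take $m=1$. Let node $i$ keep coordinate $j$ with probability $p_{i;j}=\min\{1,\tau H_{i;j}/\operatorname{tr}H_i\}$ and scale it by $1/p_{i;j}$. It sends at most $\tau$ coordinates on average, and $(1/p_{i;j}-1)H_{i;j}\le\operatorname{tr}(H_i)/\tau$. Theorem 3 gives the complexity
$$O\Big(\Big(\sqrt{\kappa_*}+\max_i\frac{\operatorname{tr}H_i}\tau\Big)\log\frac1\varepsilon\Big). \tag{5}$$
Thus $\tau=\max_i\operatorname{tr}(H_i)/\sqrt{\kappa_*}$ coordinates per message suffice for $O(\sqrt{\kappa_*}\log\frac1\varepsilon)$ rounds.

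**Remark 1 (Improvement over ADIANA+).** Run ADIANA+ with any sampling probabilities $p'_{i;j}$ of total $\tau\le d/2$ per node. Its parameters satisfy
$$\omega_{\max}=\max_{i,j}\frac1{p'_{i;j}}-1\ge\frac d{2\tau},\qquad\widetilde{\mathcal L}_{\max}\ge\Big(\frac1{p'_{i;j}}-1\Big)(L_i)_{jj}.$$
At most $2\tau$ coordinates have $p'_{i;j}\ge\frac12$, and each has $(L_i)_{jj}\le nL$. The others have $(L_i)_{jj}\le2p'_{i;j}\widetilde{\mathcal L}_{\max}$. Using (2), the inequality $\operatorname{tr}L_i^{1/2}\le\sum_j\sqrt{(L_i)_{jj}}$ and Cauchy–Schwarz, we get
$$\frac{\operatorname{tr}H_i}\tau\le2\omega_{\max}+2\sqrt{\frac L\mu}+2\sqrt{\frac{\omega_{\max}\widetilde{\mathcal L}_{\max}}{n\mu}} .$$
So (5) is at most a constant times the bound for ADIANA+.

## 6 Conclusions, Extensions and Future Work

One semidefinite program determines the optimal rate per round under matrix smoothness, and compression adds a separate term governed by the matrices $H_i$. Two questions remain natural.

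- **Few local steps.** How does the optimal rate depend on $K$ when only gradient calls are allowed?
- **Nodes that know their whole loss.** Does Theorem 1 persist if oracle access is replaced by a limit on message length? By Theorem 5, a reduction to two parties cannot prove this.

## 7 Limitations

- The lower bounds need $m$ to be large. Some such condition is unavoidable: in fixed dimension, unlimited calls and messages let a node describe its loss to any accuracy in one round.
- Theorem 4 is a worst case over compressors with given variances, as in [9]. We do not prove that the trace term in (5) is necessary.
- Our methods solve local problems, whereas ADIANA+ only evaluates gradients. The server works with $N\times N$ matrices, and its messages are not compressed.
- We treat the quadratic regularizer in (1), while [1] allows a general one. We use no smoothness information beyond the $L_i$.

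# Appendix

## A Proofs

### A.1 The dual problem and the oracle

If $A_ih=0$, Assumption 1 gives $f_i(x+th)\le f_i(x)+t\langle\nabla f_i(x),h\rangle$ for all real $t$. Since $f_i$ is bounded below, $\langle\nabla f_i(x),h\rangle=0$. Hence $f_i(x)=n\mu\,\phi_i(A_ix)$ for a convex 1-smooth function $\phi_i$.

A function is convex and 1-smooth exactly when it is the Moreau envelope of a proper closed convex function [16, Chapters 12 and 18]. So for some such $g_i$,
$$\phi_i(u)=\min_w\Big\{g_i(w)+\tfrac12\|u-w\|^2\Big\},\qquad y\in\partial g_i(w)\iff y=\nabla\phi_i(y+w).$$
Conversely, any finite convex $g_i\ge0$ defines in this way a loss satisfying Assumption 1.

Put $y_i^*=\nabla\phi_i(A_ix^*)$. Optimality in (1) gives $x^*=-A^\top y^*$, so $Ax^*-y^*=-Qy^*$. Therefore
$$y_i^*\in\partial g_i(-[Qy^*]_i)\quad\text{for all }i. \tag{6}$$
Condition (6) characterizes $y^*$ as the unique minimizer of
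$$\tfrac12\|y\|_Q^2+\sum_ig_i^*(y_i), \tag{7}$$
where $g_i^*$ is the convex conjugate. Since $\nabla f_i(x^*)=n\mu A_i^\top y_i^*$, we also have
$$\Delta=\|y^*\|_Q^2,\qquad\|{-A^\top y}-x^*\|\le\|y-y^*\|_Q\quad\text{for every }y. \tag{8}$$

For an oracle call $(v,\Gamma)$, put $P=I+n\mu A_i\Gamma A_i^\top$. The condition on $\Gamma$ says that $P\succ0$. With $y=\nabla\phi_i(A_ix)$ and $w=A_ix-y$, the oracle equation becomes $w+Py=A_iv$ with $y\in\partial g_i(w)$. Its unique solution is
$$w=\arg\min_{w'}\Big\{g_i(w')+\tfrac12\|w'-A_iv\|^2_{P^{-1}}\Big\},\qquad y=P^{-1}(A_iv-w). \tag{9}$$
The answer is $x=v-n\mu\Gamma A_i^\top y$, with gradient $n\mu A_i^\top y$ and value $n\mu(g_i(w)+\frac12\|y\|^2)$. It is thus determined by the call and the pair $(w,g_i(w))$.

Since $A_i$ has full row rank, every $P\succ0$ and every right-hand side can be obtained. In particular, $\operatorname{refl}_i$ costs one call.

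### A.2 The certificate

Fix a partition $\mathcal P$ with $\kappa=\kappa_{\mathcal P}>1$. In A.2 and A.3, let $s=\sqrt\kappa$ and $\rho=(s-1)/(s+1)$. Let $D$ be block-diagonal for $\mathcal P$ with $s^{-1}D\preceq Q\preceq sD$. A subscript $G$ selects the rows of a group $G$, and $D_G$ is its diagonal block.

**Lemma 7.** There are nonzero $U,V\in\mathbb R^{N\times N}$ such that
$$QU=sDU,\qquad QV=s^{-1}DV,\qquad U_GU_G^\top=V_GV_G^\top\quad\text{for all }G\in\mathcal P .$$

*Proof.* After a block-diagonal congruence we may assume $D=I$. By minimality of $\kappa$, both $s$ and $1/s$ are eigenvalues of $Q$. Call their eigenspaces $\mathcal U$ and $\mathcal V$.

Consider the block-diagonal parts of the positive semidefinite matrices with trace one and range in $\mathcal U$. They form a compact convex set, and so do those for $\mathcal V$. If the two sets meet, taking square roots gives $U$ and $V$.

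Otherwise they are strictly separated. Then there are a symmetric block-diagonal $J$ and a number $c$ with $u^\top Ju>c>v^\top Jv$ for all unit vectors $u\in\mathcal U$ and $v\in\mathcal V$. Replacing $J$ by $J-cI$, we may take $c=0$.

If $X\succeq0$ and a symmetric $Y$ is positive definite on $\ker X$, then $X+tY\succ0$ for small $t>0$, by the Schur complement. Apply this to $X=sI-Q$ and to $X=Q-s^{-1}I$. For small $t>0$ we get
$$s^{-1}(I+tJ)\prec Q\prec s(I+tJ),$$
which contradicts the minimality of $\kappa$. ∎

Define the $N\times2N$ matrices
$$\alpha=[-U,\ V],\qquad\beta=[U,\ V],\qquad\Theta=\beta+\rho\alpha=[(1-\rho)U,\ (1+\rho)V].$$
Lemma 7 and $s=(1+\rho)/(1-\rho)$ give
$$\alpha_G\beta_G^\top=0,\qquad\alpha\alpha^\top=\beta\beta^\top,\qquad Q\Theta=D(\beta-\rho\alpha). \tag{10}$$

Lemma 7 also gives $\|U\|_D=\|V\|_D$ and $\|U\|=\|V\|$. The first equality implies $\|U\|_Q^2=\kappa\|V\|_Q^2$, so the two halves of $\Theta$ contribute equally to $\|\Theta\|_Q^2$. The second implies $\|U\|^2\le\|V\|_Q^2=\|U\|_Q^2/\kappa$. As $\|A^\top U\|^2=\|U\|_Q^2-\|U\|^2$, we obtain
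$$\|A^\top\Theta\|^2\ge\tfrac12(1-1/\kappa)\|\Theta\|_Q^2 . \tag{11}$$

### A.3 Proof of Theorem 1

We prove a version for groups, which is also needed for Theorem 4. In one round of a *$\mathcal P$-algorithm*, each group makes at most $K$ adaptive calls to the oracles of its members. It knows the random seed and all calls and answers from earlier rounds. The output is any function of the seed and all answers.

**Lemma 8.** For every $T_0$ there is a constant $C$, independent of $K$, with the following property. If $m\ge C(1+\log K)$, there is a distribution on instances with $\Delta>0$ such that every $\mathcal P$-algorithm with $T\le T_0$ rounds satisfies
$$\mathbb E\big[\|x^T-x^*\|^2/\Delta\big]\ge\tfrac14(1-1/\kappa)\rho^{2T}.$$

Theorem 1 follows by taking single nodes as groups and choosing an instance at least as hard as the average. It is trivial when $\kappa_*=1$.

*Proof.* **Step 1: the chain.** Let $h>T_0$ be an integer to be fixed in Step 4, and put $\delta=h^{-2}$. Let $Z\in\mathbb R^{2Nh\times m}$ be uniformly distributed among matrices with orthonormal rows. Split it into layers $Z_1,\dots,Z_h\in\mathbb R^{2N\times m}$, and put $Z_0=Z_{h+1}=0$. Define
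$$F^k=\rho^{k+1}(\alpha Z_k+\beta Z_{k+1}),\qquad\bar y=\sum_{k=0}^hF^k=\sum_{k=1}^h\rho^k\Theta Z_k .$$
By (10),
$$\bar w:=-Q\bar y=D\sum_{k=0}^h\rho^{k+1}(\alpha Z_k-\beta Z_{k+1}).$$
Orthonormality and (10) give, for every group $G$,
$$\bar w_G(F_G^k)^\top=\rho^{2k+2}\big(\mathbf 1_{k\ge1}-\mathbf 1_{k<h}\big)D_G\beta_G\beta_G^\top .$$
For $i\in G$, let $t_i$ be the trace of the diagonal block of node $i$ in $D_G\beta_G\beta_G^\top$. The numbers $\theta_{ik}=\langle F_i^k,\bar w_i\rangle$ are then
$$\theta_{i0}=-\rho^2t_i,\qquad\theta_{ik}=0\ \ (0<k<h),\qquad\theta_{ih}=\rho^{2h+2}t_i .$$
These numbers, and the norms of $F_i^k$ and $\bar w$, depend on neither $Z$ nor $m$.

**Step 2: the instance and its solution.** Put
$$\ell_i(w)=\big(\langle F_i^0,w\rangle-\theta_{i0}\big)_++\sum_{k=1}^h\big(\langle F_i^k,w\rangle-\delta\big)_+,$$
$$g_i(w)=\max\big\{\ell_i(w),\ \|w\|^2-\|\bar w\|^2\big\}.$$
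The $g_i$ are convex and nonnegative, so they define an instance by A.1. Each $\ell_i$ grows at most linearly. Hence there is a radius $r\ge1$, independent of $Z$ and $m$, such that the second term attains the maximum whenever $\|w\|\ge r$.

Define $\tilde g_i$ in the same way, with $\theta_{ik}$ in place of $\delta$. Then $\tilde g_i(\bar w_i)=0$ and
$$\tilde g_i(w)\ge\sum_{k=0}^h\langle F_i^k,w-\bar w_i\rangle=\langle\bar y_i,w-\bar w_i\rangle .$$
So $\bar y$ satisfies (6) for the functions $\tilde g_i$. Moreover,
$$\sum_i\sup_w|g_i(w)-\tilde g_i(w)|\le\eta:=nh\delta+\rho^{2h+2}\sum_i|t_i| .$$
Conjugation preserves this bound, so the two versions of (7) differ by at most $\eta$ everywhere. Both are 1-strongly convex in $\|\cdot\|_Q$. Adding their growth inequalities at the two minimizers gives
$$\|y^*-\bar y\|_Q^2\le2\eta . \tag{12}$$
Note that $\eta\to0$ as $h\to\infty$.

**Step 3: one layer per round.** We first record a concentration bound. Let $\mathcal R\subseteq\mathbb R^{2Nh}$ be a fixed subspace, and let $\Xi$ be a fixed matrix whose rows are orthogonal to $\mathcal R$. Let $w$ be a function of the seed and of the vectors $\xi^\top Z$ for $\xi\in\mathcal R$. Then
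$$\Pr\big(\|w\|\le r\text{ and }|\langle\Xi Z,w\rangle|>\delta\big)\le C'e^{-c'm}, \tag{13}$$
with $C',c'>0$ independent of $m$ and of the function $w$.

To see this, condition on the seed and on those vectors. Each row of $\Xi Z$ is then uniform on a sphere of fixed radius in a subspace of dimension $m'\ge m-2Nh$. Such a vector $z$ satisfies $\Pr(\langle z,v\rangle>\epsilon\|z\|\|v\|)\le e^{-m'\epsilon^2/2}$ for fixed $v$ [17, Lemma 2.2]. A union bound over rows and signs gives (13).

Let $g_i^{(t)}$ be $g_i$ with the terms $k\ge t$ deleted from $\ell_i$. Consider the *truncated run*, in which the calls of round $t$ are answered using $g_i^{(t)}$.

The function $g_i^{(t)}$ depends only on $Z_1,\dots,Z_{t-1}$ and $\beta_iZ_t$. By induction, everything that group $G$ sees in round $t$ is a function of the seed, $Z_1,\dots,Z_{t-1}$ and $\beta_GZ_t$. So are the minimizers $w$ in (9) for its calls.

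Let $\mathcal R$ be spanned by the coordinates of the first $t-1$ layers and by the rows of $\beta_G$ placed in layer $t$. For $i\in G$ and $k\ge t$, we have $F_i^k=\Xi Z$ with the rows of $\Xi$ orthogonal to $\mathcal R$. For $k>t$ this is immediate. For $k=t$ it follows from $\alpha_G\beta_G^\top=0$.

Apply (13) to at most $nKT$ calls and $h$ values of $k$. Outside an event of probability $nKTh\,C'e^{-c'm}$, every minimizer $w$ at node $i$ in round $t$ satisfies
$$\|w\|>r\qquad\text{or}\qquad\langle F_i^k,w\rangle\le\delta\ \text{ for all }k\ge t .$$
In both cases $g_i(w)=g_i^{(t)}(w)$. Since $g_i\ge g_i^{(t)}$ everywhere, $w$ also solves (9) for $g_i$, with the same value. By induction over the calls, the true run then equals the truncated run.

**Step 4: the error.** The output $\hat x$ of the truncated run depends only on the seed and $Z_1,\dots,Z_T$. Write $\bar x=-A^\top\bar y=x_{\rm head}+x_{\rm tail}$, where
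$$x_{\rm tail}=-\sum_{k=T+1}^h\rho^kA^\top\Theta Z_k .$$
Let $u$ be the unit vector along $\hat x-x_{\rm head}$, or zero if this difference vanishes. By (13), $|\langle x_{\rm tail},u\rangle|\le\delta$ except with probability $C'e^{-c'm}$. In that case
$$\|\hat x-\bar x\|^2\ge\|x_{\rm tail}\|^2-\langle x_{\rm tail},u\rangle^2\ge\|A^\top\Theta\|^2\sum_{k=T+1}^h\rho^{2k}-\delta^2 .$$
By (8) and (12),
$$\|x^*-\bar x\|\le\sqrt{2\eta},\qquad\big|\sqrt\Delta-\|\bar y\|_Q\big|\le\sqrt{2\eta},\qquad\|\bar y\|_Q^2=\|\Theta\|_Q^2\sum_{k=1}^h\rho^{2k}.$$
These estimates give a deterministic lower bound on $\|\hat x-x^*\|^2/\Delta$. As $h\to\infty$, it tends to $\rho^{2T}\|A^\top\Theta\|^2/\|\Theta\|_Q^2$.

By (11), we can fix $h$ so that $\Delta>0$ and this bound is at least $\frac13(1-1/\kappa)\rho^{2T}$ for all $T\le T_0$. We then choose $C$ so that $m\ge C(1+\log K)$ ensures $m>2Nh$ and makes the total failure probability at most $\frac14$. Since $\frac34\cdot\frac13=\frac14$, the lemma follows. ∎

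### A.4 Proof of Proposition 2

We return to $s=\sqrt{\kappa_*}$ and the matrices $D,S$ of Section 4.1. Let $\operatorname{refl}$ act by $\operatorname{refl}_i$ on block $i$. If inputs $a,a'$ produce the pairs $(y,w)$ and $(y',w')$, monotonicity of the $\partial g_i$ gives
$$\|a-a'\|^2-\|\operatorname{refl}(a)-\operatorname{refl}(a')\|^2=4\langle y-y',w-w'\rangle\ge0 . \tag{14}$$

Put $z^*=D^{1/2}y^*$, $a^*=(I-S)z^*$ and $b^*=(I+S)z^*$. By (6), $\operatorname{refl}(a^*)=b^*$. By (8),
$$\|z^*\|_S^2=\Delta,\qquad\|x^T-x^*\|\le\|z^T-z^*\|_S . \tag{15}$$
For $\lambda\in[1/s,s]$ we have
$$\frac{|1-\lambda|}{1+\lambda}\le\rho_*,\qquad\frac{(1-\lambda)^2}\lambda\le\frac{(s-1)^2}s\le s,\qquad4\le\frac{(1+\lambda)^2}\lambda\le4s . \tag{16}$$
Thus Algorithm 1 satisfies $\|a^{k+1}-a^*\|\le\rho_*\|a^k-a^*\|$, and
$$\|z^T-z^*\|_S^2\le\tfrac14\|a^{T-1}-a^*\|^2\le\rho_*^{2T-2}\frac{(s-1)^2}{4s}\Delta=\frac{(s+1)^2}{4s}\rho_*^{2T}\Delta\le s\rho_*^{2T}\Delta .\qquad∎$$

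### A.5 Proof of Theorem 3

**Matrix bounds.** If $u$ is an eigenvector of $E_i$ with eigenvalue $\lambda$, then (4) gives $\lambda^2=u^\top S_{ii}u/u^\top(S^{-1})_{ii}u$. So the spectrum of $E$ also lies in $[1/s,s]$, and (16) applies to both $S$ and $E$. Next,
$$S^{1/2}BMS^{-1/2}=\big[S^{1/2}(I+E)^{-1}+S^{-1/2}E(I+E)^{-1}\big]\big[(I+S)S^{-1/2}\big].$$
Each bracket has operator norm at most $2\sqrt s$. Since $R\ge8s$, the matrix $RI+BM$ is invertible and
$$\|(RI+BM)^{-1}u\|_S\le\tfrac2R\|u\|_S\quad\text{for all }u. \tag{17}$$

Subtract $(z^*,a^*,b^*)$ from $(z^k,a^k,b^k)$ and call the result $(z,a,b)$. The linear formulas of Algorithm 2 are unchanged by this shift, and (14) gives $\|b\|\le\|a\|$. We use the Lyapunov function
$$\Psi=\|a\|^2+2R\|z\|_S^2 .$$
A plus denotes the next iterate, and expectations are conditional on the current state.

**The mean step.** Put
$$u=(RI+BM)^{-1}Be,\qquad\bar z=z+u,\qquad\bar v=e-Mu .$$
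Then $Ru=B\bar v$, that is, $(S+E)\bar v=RSu$. By unbiasedness, $\mathbb Ez^+=\bar z$. The vectors $b$ and $\bar a=\mathbb Ea^+$ are
$$b=(\bar z+\bar v)+(S\bar z+E\bar v),\qquad\bar a=(\bar z+\bar v)-(S\bar z+E\bar v).$$
Consequently,
$$\|b\|^2-\|\bar a\|^2=4\|\bar z\|_S^2+4\|\bar v\|_E^2+4R\langle\bar z,Su\rangle .$$
Define
$$\bar\Psi=\|\bar a\|^2+2R\|\bar z\|_S^2,\qquad\mathcal D=4\|\bar z\|_S^2+4\|\bar v\|_E^2+2R\|u\|_S^2 .$$
Using $2\langle\bar z,Su\rangle=\|\bar z\|_S^2-\|z\|_S^2+\|u\|_S^2$, we obtain
$$\bar\Psi+\mathcal D=\|b\|^2+2R\|z\|_S^2\le\Psi . \tag{18}$$
By (16), $\|\bar a\|^2\le2s\|\bar z\|_S^2+2s\|\bar v\|_E^2$. Hence
$$\bar\Psi+\mathcal D\le\Big(1+\frac{s+R}2\Big)\mathcal D\le R\mathcal D . \tag{19}$$
Also by (16), $\|Mu\|_E^2\le\frac14\|(I+S)u\|^2\le s\|u\|_S^2$. Therefore
$$\|e\|_E^2\le2\|\bar v\|_E^2+2s\|u\|_S^2\le\mathcal D/2 . \tag{20}$$

**The noise.** Put $\xi=\hat e-e$ and $\zeta=(RI+BM)^{-1}B\xi$. Then
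$$z^+-\bar z=\zeta,\qquad a^+-\bar a=(I-S)\zeta-(I-E)M\zeta .$$
By (16), the last vector has norm at most $3\sqrt s\,\|\zeta\|_S$. Since $\mathbb E\zeta=0$ and $9s+2R\le\frac{25}8R$, inequality (17) gives
$$\mathbb E\Psi^+\le\bar\Psi+(9s+2R)\,\mathbb E\|\zeta\|_S^2\le\bar\Psi+\frac{25}{2R}\,\mathbb E\|B\xi\|_S^2 .$$

We have $B^\top SB\preceq2S+2ES^{-1}E$, and by (4) the diagonal blocks of the right side are $4S_{ii}$. The blocks $\xi_i$ are independent and centered. By the definition of $W_i$,
$$\mathbb E\|B\xi\|_S^2\le4\sum_i\mathbb E\|\xi_i\|_{S_{ii}}^2\le4\mathcal H\sum_i\|W_i^{-1}e_i\|^2=4\mathcal H\|e\|_E^2 .$$
Now $R\ge50\mathcal H$ and (20) give $\mathbb E\Psi^+\le\bar\Psi+\mathcal D/2$. By (19) and (18),
$$\mathbb E\Psi^+\le\Big(1-\frac1{2R}\Big)(\bar\Psi+\mathcal D)\le\Big(1-\frac1{2R}\Big)\Psi .$$
Initially $\Psi\le(s+2R)\Delta\le4R\Delta$. Iterating and applying (15) proves the theorem. ∎

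### A.6 Proof of Theorem 4

If $\mathcal T=\sqrt{\kappa_*}$, use identity compressors and Theorem 1. The claim follows from $\rho_*^2\ge1-4/\sqrt{\kappa_*}$ and $\kappa_*>64$.

Otherwise $\mathcal T=\chi_i/p$ for some node $i$, where $p=1/(1+\omega_i)$. Let $\mathcal C_i(v)$ equal $v/p$ with probability $p$ and zero otherwise. This compressor is unbiased with variance $\omega_i$. Give the other nodes identity compressors. The number $X$ of rounds in which node $i$ is heard is binomial with parameters $T$ and $p$.

**Case $\chi_i\ge8$.** Here $n\ge2$. Let $\mathcal P$ consist of $\{i\}$ and the remaining nodes. By (3), $\kappa_{\mathcal P}\ge\chi_i^2\ge64$. So the corresponding $\rho$ satisfies $\rho\ge\frac79$ and $1-\rho^4\le4(1-\rho)\le8/\chi_i$.

Condition on the set of rounds in which node $i$ is heard. This set is independent of the instance. A $\mathcal P$-algorithm can simulate the run by alternating two kinds of rounds:

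- The large group simulates the server and its own nodes until it needs a delivered reply from node $i$, or the run ends.
- Node $i$ then carries out all its pending work up to that reply.

This takes $2X+1$ rounds, each with at most $nKT$ calls. Apply Lemma 8 with $T_0=2T+1$ and call budget $nKT$. Its distribution does not depend on the conditioning, so
$$\mathbb E\frac{\|x^T-x^*\|^2}\Delta\ge\frac14\cdot\frac{63}{64}\,\rho^2\,\mathbb E\rho^{4X}\ge\frac17\big(1-p(1-\rho^4)\big)^T\ge\frac17\Big(1-\frac8{\mathcal T}\Big)^T .$$

**Case $\chi_i<8$.** Put $\lambda=\lambda_{\max}(L_i)/(n\mu)$, and choose $c\in\mathbb R^{r_i\times m}$ nonzero with $A_iA_i^\top c=\lambda c$. Take $\phi_i(u)=\frac12\|u\pm c\|^2$ with a uniform random sign, and let all other losses be zero. Then $y_i^*=\pm c/(1+\lambda)$ and $\|x^*\|^2/\Delta=\lambda/(1+\lambda)\ge c_0$.

With probability $(1-p)^T$, node $i$ is never heard. The output is then independent of the sign, so its mean squared error is at least $\|x^*\|^2$. Since $p\le8/\mathcal T$, the claim follows. ∎

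### A.7 Proof of Theorem 5

We first note a converse to Lemma 7. Suppose $U,V$ are nonzero and $U_iU_i^\top=V_iV_i^\top$ for every node. If $D\preceq Q\preceq\kappa D$ with one block per node, then $\|U\|_Q^2\le\kappa\|U\|_D^2=\kappa\|V\|_D^2\le\kappa\|V\|_Q^2$. Hence
$$\kappa_*\ge\|U\|_Q^2/\|V\|_Q^2 . \tag{21}$$

**General bounds.** The inequality $\kappa_{\rm cut}\le\kappa_*$ is immediate. Let $\Sigma=\operatorname{Diag}(\sigma_1I,\dots,\sigma_nI)$ with signs $\sigma_i$. A matrix $D$ that is block-diagonal for the cut defined by the signs satisfies $\Sigma D\Sigma=D$. Therefore
$$\kappa_{\rm cut}^{-1}Q\preceq\Sigma Q\Sigma\preceq\kappa_{\rm cut}Q .$$
Averaging over all signs gives the same bounds for $Q_0=\operatorname{Diag}(Q_{11},\dots,Q_{nn})$. Cauchy–Schwarz also gives $Q\preceq nQ_0$. A multiple of $Q_0$ in Definition 1 now proves the upper bound.

**The example.** Let $n=2q$. For $j=1,\dots,q$, define the matrices of size $2^q$
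$$O_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(q-j)} .$$
They are symmetric, square to $I$ and anticommute. Hence $\|\sum_jc_jO_j\|_{\rm op}^2=\sum_jc_j^2$ for real $c_j$. Define $U$ and $V$ by their blocks
$$U_i=I/\sqrt n,\qquad V_{2j-1}=O_j/\sqrt n,\qquad V_{2j}=-O_j/\sqrt n .$$
Then $U^\top U=V^\top V=I$, $U^\top V=0$ and $U_iU_i^\top=V_iV_i^\top$. For every choice of signs,
$$\|U^\top\Sigma V\|_{\rm op}=\frac1n\Big\|\sum_j(\sigma_{2j-1}-\sigma_{2j})O_j\Big\|_{\rm op}\le\frac1{\sqrt q} .$$

Put $S=I+(q-1)UU^\top-(1-1/q)VV^\top$, whose eigenvalues are $q$, $1$ and $1/q$. Take $A=(nS-I)^{1/2}$, which is invertible, and $L_i=n\mu A_i^\top A_i$. Then $Q=nS$ has condition number $q^2$, and (21) gives $\kappa_*=q^2=n^2/4$.

For the cuts, put $F_U=[I,\ \sqrt q\,U]$ and $F_V=[I,\ \sqrt q\,V]$. We have $S\preceq F_UF_U^\top$ and $S^{-1}\preceq F_VF_V^\top$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks, so
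$$\nu:=\|S^{1/2}\Sigma S^{-1/2}\|_{\rm op}^2\le\|F_U^\top\Sigma F_V\|_{\rm op}^2\le1+q+q+q^2\cdot\frac1q\le2n .$$
Thus $\Sigma S\Sigma\preceq\nu S$, and conjugating by $\Sigma$ gives $S\preceq\nu\Sigma S\Sigma$. The matrix $S+\Sigma S\Sigma$ is block-diagonal for the cut and lies between $(1+1/\nu)S$ and $(1+\nu)S$. The ratio of these factors is $\nu$, so $\kappa_{\rm cut}\le2n$. ∎

### A.8 Proof of Proposition 6

**Equal matrices.** Take all $A_i$ equal, and let $u$ be a top unit eigenvector of $A_1A_1^\top$. Use the two-column blocks $U_i=u\,(1,0)$ and $V_i=u\,(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$. Then $\|U\|_Q^2=nL/\mu$. Also $A^\top V=0$, so $\|V\|_Q^2=n$. By (21), $\kappa_*\ge L/\mu$, and the reverse inequality always holds.

**Diagonal matrices.** The matrix $Q$ is a direct sum, over coordinates $j$, of matrices $Q'=I+aa^\top$ with $a_i^2=L_{i;j}/(n\mu)$, where zero entries are omitted. Fix a coordinate and order the nodes so that $a_1^2\ge a_2^2\ge\cdots$. Then $\sum_{i\ge2}a_i^2\le\Lambda$, and Cauchy–Schwarz gives
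$$(a^\top y)^2\le2a_1^2y_1^2+2\Lambda\|y\|^2,\qquad a_1^2y_1^2\le(1+\Lambda)\|y\|_{Q'}^2 .$$
So $D'=\operatorname{Diag}(1+a_1^2/(1+\Lambda),1,\dots,1)$ satisfies $\frac12D'\preceq Q'\preceq2(1+\Lambda)D'$. Taking the direct sum proves the upper bound.

For the lower bound, assume $\Lambda>0$ and take a coordinate attaining it. Split $a=a'+a''$ into its odd and even positions. The ordering gives $\|a'\|^2\ge\|a''\|^2\ge\Lambda/2$. Put
$$U=\frac{a'}{\|a'\|^2}+\frac{a''}{\|a''\|^2},\qquad V=\frac{a'}{\|a'\|^2}-\frac{a''}{\|a''\|^2}.$$
Then $a^\top U=2$, $a^\top V=0$ and $\|U\|^2=\|V\|^2\le4/\Lambda$. By (21), $\kappa_*\ge1+\Lambda$.

**Independent ranges.** Write $A_i=C_iO_i$, where the rows of $O_i$ are an orthonormal basis of the range of $L_i$. Let $O$ stack the $O_i$, and put $C=\operatorname{Diag}(C_1,\dots,C_n)$.

By independence, $OO^\top$ is invertible. Its extreme eigenvalues $\lambda_-\le1\le\lambda_+$ are the extreme nonzero eigenvalues of $O^\top O=\sum_i\Pi_i$. Since $Q=I+COO^\top C^\top$, we have
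$$\lambda_-(I+CC^\top)\preceq Q\preceq\lambda_+(I+CC^\top).$$
The matrix $I+CC^\top$ is block-diagonal, so $\kappa_*\le\lambda_+/\lambda_-$. ∎
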